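# Closing of the Altland–Zirnbauer gap by the charging energy of a metal grain with a superconducting point contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metal grain in a magnetic field, described by the Gaussian unitary ensemble and connected to a superconductor by an $N$-mode point contact, is studied in the presence of a charging energy $E_C$, with an average over the gate voltage. We prove that the low-lying many-body spectrum has a limit when the number of levels tends to infinity at fixed $N$, for any tunnel probabilities and any $E_C>0$. In this limit every $E_C>0$ closes the Altland–Zirnbauer gap: the ground state has odd electron parity with positive probability, and the probability of a quasiparticle gap below $E$ is at least linear in $E$. For $N\ge3$, where the law without interactions is cubic, we obtain the exact distribution of small gaps as $E_C\to0$. It is governed by the charge of a zero-energy Andreev state, whose mean square obeys a topological sum rule.

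---

A superconductor pushes the excitation energies of an adjacent metal grain away from zero, even when a magnetic field has destroyed the ordinary proximity effect. Altland and Zirnbauer [1] attributed this to the electron-hole antisymmetry of the quasiparticle Hamiltonian. Frahm, Brouwer, Melsen, and Beenakker [2] derived it for a grain in the Gaussian unitary ensemble (GUE) with a point contact to the superconductor. The gap is a statistical one. On the scale of the mean spacing $\delta$ of the excitation energies, the lowest of them satisfies

$$P(E_1\le E)\simeq A\,(E/\delta)^3,\qquad E\to0, \tag{1}$$

with $A=2\pi^2/9$ in the ensemble of Ref. [1]. The approximate density of states of Ref. [2] gives

$$A\approx\frac{2\pi^2}{9}\Big(1+\frac{3}{g_{\rm A}}\Big),\qquad g_{\rm A}=\sum_{n=1}^N\frac{2\Gamma_n^2}{(2-\Gamma_n)^2}, \tag{2}$$

where $\Gamma_n$ is the tunnel probability of mode $n$ and $g_{\rm A}$ is the Andreev conductance.

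Reference [2] ends by asking how this gap responds to Coulomb interactions. Two neighboring problems have been studied since. For the ordinary proximity gap, which is much larger than $\delta$, there is a self-consistent theory of the suppression by charging effects [3]. For a dot with a single level, a large enough repulsion is known to turn the singlet ground state into a doublet [4]. Neither approach applies to Eq. (1). Individual levels have to be resolved, and yet all levels are coupled equally strongly, so that charge fluctuations extend up to the band width. We know of no earlier solution for the point-contact model.

In this paper we answer the question for the charging energy, which is the leading part of the Coulomb interaction in a metallic grain [5]. We construct the many-body spectrum in the limit of infinite band width, without expanding in the interaction or in the tunnel probabilities. We then show that any positive charging energy closes the gap, and for weak interaction and $N\ge3$ we compute exactly how it does so.

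We consider the Hamiltonian

$$\hat H=\sum_{\sigma=\uparrow,\downarrow}c_\sigma^\dagger H_0c_\sigma-\lambda\sum_{n=1}^Nx_n\big(c_{n\uparrow}^\dagger c_{n\downarrow}^\dagger+c_{n\downarrow}c_{n\uparrow}\big)+E_C(\hat Q-\nu)^2 . \tag{3}$$

The $M\times M$ Hermitian matrix $H_0$ has distribution $\propto\exp(-\pi^2\,{\rm Tr}\,H_0^2/8M\delta^2)$, and $\lambda=2M\delta/\pi$. The contact is specified by numbers $x_n>0$, with $\Gamma_n=4x_n/(1+x_n)^2$. The operator $\hat Q$ is the number of electrons minus $M$. The gate charge $\nu$ is independent of $H_0$ and uniform on $[-L,L]$, where $M^{1/2}\ll L\ll M$. In terms of $a=(c_\uparrow,c_\downarrow^\dagger)$ we have, up to a constant,

$$\hat H=a^\dagger{\cal H}a+E_C(a^\dagger\tau a-\nu)^2,\qquad {\cal H}=\begin{pmatrix}H_0&-\lambda X\\-\lambda X&-\bar H_0\end{pmatrix},\qquad \tau=\begin{pmatrix}1&0\\0&-1\end{pmatrix}. \tag{4}$$

Here a bar denotes complex conjugation, and $X$ is $x={\rm diag}(x_n)$ padded with zeros. The matrix $\cal H$ is the effective Hamiltonian of Ref. [2].

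Let ${\cal E}_{m,0}\le{\cal E}_{m,1}\le\dots$ be the eigenvalues of $\hat H$ with spin projection $m/2$. By spin-rotation invariance, ${\cal E}_{0,0}$ and ${\cal E}_{1,0}$ are the lowest energies with an even and an odd number of electrons. We define

$$D={\cal E}_{1,0}-{\cal E}_{0,0},\qquad G={\cal E}_{0,1}-{\cal E}_{0,0}. \tag{5}$$

The quasiparticle gap is $|D|$, and the ground state is odd if $D<0$. Without interactions $D=E_1\ge0$ and $G=2E_1$.

**Theorem 1.** *Fix $N\ge1$, $x$, $\delta$, and $E_C>0$. As $M\to\infty$ the energies ${\cal E}_{m,j}-{\cal E}_{0,0}$ converge jointly in distribution. The limit does not depend on the choice of $L$.*

We write $P$ for the limiting probability.

**Theorem 2.** *For every such contact and every $E_C>0$ there is a $c>0$ such that*

$$0<P(D<0)<1,\qquad P(|D|<E)\ge c\,E/\delta\quad\text{for }0<E<\delta. \tag{6}$$

**Theorem 3.** *Fix $N\ge3$ and $x$. The non-interacting model satisfies Eq. (1) in the limit $M\to\infty$, with $0<A<\infty$. There is a random variable $q\in(0,1)$, with average denoted by $\langle\cdots\rangle$, such that for fixed real $s$ and $E_C/\delta\to0$*

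$$P(D\le sE_C)=A\,(E_C/\delta)^3\,\big[\langle(s+q^2)_+^3\rangle+o(1)\big], \tag{7a}$$

$$P(G\le 2sE_C)=A\,(E_C/\delta)^3\,\big[s_+^3+o(1)\big]. \tag{7b}$$

*The constant $A$ and the law of $q$ are given by the finite-dimensional integral (33), and they satisfy the sum rule*

$$A\,\langle1-q^2\rangle=2\pi^2/9 . \tag{8}$$

*For a ballistic contact (all $\Gamma_n=1$),*

$$A=\frac{2\pi^2}{9}\,\frac{2N-1}{2N-4},\qquad \text{and $q$ has density}\ \propto q^2(1-q^2)^{N-3}. \tag{9}$$

Here $s_+=\max(s,0)$. In particular, for a ballistic contact with $N\ge3$ and $E_C/\delta\to0$, the probability of an odd ground state is

$$P(D<0)\simeq\frac{35\pi^2}{3(N-2)(2N+1)(2N+3)}\Big(\frac{E_C}{\delta}\Big)^3 . \tag{10}$$

The numbers $\pm q$ are the eigenvalues of the charge $\tau$ in a pair of zero-energy Andreev states. (Such fractional charges are familiar from single-level dots [6].) Equation (7b) says that the repulsion between the two lowest even states is unchanged to leading order. Equation (7a) says that the doublet between them is lowered by $E_Cq^2$, and this fills the gap. Inserting Eq. (2) into the sum rule gives $\langle q^2\rangle\approx3/(3+g_{\rm A})$, an estimate that is only as accurate as Eq. (2).

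We turn to the proofs, in units $2\delta=1$. The letter $C$ denotes constants that may depend on the contact, and $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. Our first step is to write the one-particle problem in a form that allows $M=\infty$.

A *grain* consists of levels $e_k$ in nondecreasing order, vectors $w_k\in\mathbb C^N$, and an $N\times N$ matrix function $K(z)=K(\bar z)^\dagger$, such that

$$K(z)-K(z')=\sum_kw_kw_k^\dagger\Big(\frac1{e_k-z}-\frac1{e_k-z'}\Big),\qquad \kappa\equiv N+\sup_{E\ge0}\frac{\#\{k:|e_k|\le E\}}{1+E}<\infty. \tag{11}$$

Three kinds of grain will occur. The *finite* grain of $H_0-\mu$ has the eigenvalues of this matrix as levels. It has $w_k=(x/\pi)^{1/2}g_k$, where $g_k/\sqrt M$ consists of the first $N$ components of the $k$-th eigenvector, and $K(z)=\sum_kw_kw_k^\dagger/(e_k-z)$. An *isolated* grain has $k\in\mathbb Z$, all $w_k=0$, and $K=0$. An *infinite* grain has $k\in\mathbb Z$ and $\sum_k|w_k^\dagger\phi|^2=\infty$ for every $\phi\ne0$.

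Let ${\cal H}_0={\rm diag}(e_k)\oplus{\rm diag}(-e_k)$ act on $\ell^2\oplus\ell^2$. In all three cases we define $\cal H$ by Krein's formula,

$$({\cal H}-z)^{-1}=({\cal H}_0-z)^{-1}+\gamma(z)\,[\sigma_1-{\cal K}(z)]^{-1}\gamma(\bar z)^\dagger, \tag{12}$$

$${\cal K}(z)=K(z)\oplus\big[-K(-z)^{\rm T}\big],\qquad \gamma(z)(\phi_1,\phi_2)=\Big(\frac{w_k^\dagger\phi_1}{e_k-z},\ \frac{w_k^{\rm T}\phi_2}{-e_k-z}\Big)_k . \tag{13}$$

For a finite grain this is the resolvent of the matrix in Eq. (4), with $H_0-\mu$ in place of $H_0$. For an infinite grain ${\rm Im}\,{\cal K}>0$ in the upper half plane, and the range of $\gamma(z)$ meets the domain of ${\cal H}_0$ only in $0$. Under these conditions Eq. (12) defines a self-adjoint operator [7].

The antiunitary map ${\cal C}(u,v)=(-\bar v,\bar u)$ anticommutes with $\cal H$ and with $\tau$. We label the eigenvalues as $0\le E_1\le E_2\le\dots$ and $E_{-j}=-E_j$, choose orthonormal eigenvectors $\psi_j$, and put $\tau_{jk}=(\psi_j,\tau\psi_k)$. The perturbation in Eq. (12) has rank at most $2N$, so it changes the number of eigenvalues in an interval by at most $2N$. Hence

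$$\#\{j>0:E_j\le E\}\le\kappa(1+E). \tag{14}$$

We say that a sequence of grains *converges* if each $e_k$, each $w_k$, and $K(i)$ converge, while $\kappa$ stays bounded. (Resolvents of finite grains are extended by zero.) Then $({\cal H}_0-i)^{-1}$ converges in norm. So do $\gamma(\pm i)$, because their entries converge and so does their squared Hilbert–Schmidt norm $2\,{\rm Tr\,Im}\,K(i)$. Therefore $({\cal H}-i)^{-1}$ converges in norm. It follows that each $E_j$ converges, and that along a subsequence the $\psi_j$ converge to an eigenbasis of the limit. Along that subsequence each row of $(\tau_{jk})$ converges in $\ell^2$, since all rows have norm one.

Charge fluctuations are described by the block $b_{jk}=\tau_{-j,k}$ with $j,k>0$. The following bound on this block does not depend on the strength of the coupling. Its proof uses the decay of singular values of matrices with small displacement rank, a device from numerical linear algebra [8].

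**Lemma 1.** *For every grain and every integer $l\ge0$,*

$$\sum_{\min(E_j,E_k)<2^{l+1}}|b_{jk}|^2\le12\,\kappa\,(l+1). \tag{15}$$

*Proof.* Since $\tau$ commutes with ${\cal H}_0$, the commutator $[\tau,({\cal H}-i)^{-1}]$ has rank at most $4N$. Hence the matrix $(E_j+E_k)b_{jk}$ has rank at most $4N$.

Let $\beta$ be a finite submatrix of $b$ with rows $E_j\le2\Lambda$ and columns $E_k\ge\Lambda$. Put $F={\rm diag}(\Lambda-E_j)$ and $F'={\rm diag}(\Lambda+E_k)$. Then $\beta F'-F\beta$ has rank at most $4N$. By telescoping, $\beta-F^n\beta F'^{-n}$ has rank at most $4Nn$. Also $\|F^n\beta F'^{-n}\|\le2^{-n}$, because $\|\beta\|\le1$. Thus at most $4Nn$ singular values of $\beta$ exceed $2^{-n}$, and

$${\rm Tr}\,\beta\beta^\dagger\le4N\sum_{n\ge0}4^{-n}<6N.$$

The same holds with rows and columns exchanged, so the pairs with $\Lambda\le\min(E_j,E_k)<2\Lambda$ contribute at most $12N$. The pairs with $\min(E_j,E_k)<2$ lie in at most $6\kappa$ rows and columns, each of norm at most one. Summing over $\Lambda=2,4,\dots,2^l$ gives Eq. (15). ∎

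We now construct the interacting Hamiltonian of a grain. Let $a_j$ annihilate $\psi_j$, and define quasiparticle operators $p_j=a_j$, $p_{-j}=a_{-j}^\dagger$ for $j>0$. All grains then share one Fock space, a finite grain using only $|j|\le M$. We put

$$h=\sum_j|E_j|\,p_j^\dagger p_j,\qquad \hat n=\sum_jp_j^\dagger p_j,\qquad m=\sum_j{\rm sgn}(j)\,p_j^\dagger p_j,\qquad \|\Phi\|_+^2=(\Phi,(h+1)\Phi).$$

Fix a smooth, odd, nondecreasing function $f$ with $f(E)=1$ for $E\ge1$. In a finite grain we measure the charge from its smoothed ground-state value $Q_f=-\frac12{\rm Tr}\,\tau f({\cal H})$. For any real offset $\eta$ we have $\hat Q-Q_f-\eta=R+B+B^\dagger$, where

$$R=Q_0-\eta+\sum_{j,k>0}\big(\tau_{jk}p_j^\dagger p_k-\tau_{-j,-k}p_{-k}^\dagger p_{-j}\big),\qquad B=\sum_{j,k>0}b_{jk}p_{-j}p_k, \tag{16}$$

and $Q_0=\frac12\sum_j\tau_{jj}[f(E_j)-{\rm sgn}(j)]$. The last sum is finite for every grain, with $|Q_0|\le2\kappa$.

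The commutator $B'=[B,R]$ has the same form as $B$, with kernel $b'=b\tau_{++}-\tau_{--}b$. Here $\tau_{\pm\pm}$ are the diagonal blocks of $(\tau_{jk})$. Furthermore $[B,B^\dagger]={\rm Tr}\,bb^\dagger-\hat d$, where $\hat d$ is the one-body operator built from $b^\dagger b$ and $bb^\dagger$, so that $0\le\hat d\le\hat n$.

Let $B_{\le l}$ be the part of $B$ with both energies below $2^{l+1}$. Put $B_{<l}=B_{\le l-1}$, with $B_{<0}=0$, and $B_l=B_{\le l}-B_{<l}$. Expanding the square, we find that $(R+B+B^\dagger)^2-{\rm Tr}\,bb^\dagger$ has the quadratic form

$$\begin{aligned}V[\Phi]={}&\|R\Phi\|^2+4\,{\rm Re}(R\Phi,B\Phi)+2\|B\Phi\|^2-(\Phi,\hat d\,\Phi)+2\,{\rm Re}(\Phi,B'\Phi)\\&+2\,{\rm Re}\sum_{l\ge0}\big((B_{\le l}+B_{<l})^\dagger\Phi,\,B_l\Phi\big).\end{aligned} \tag{17}$$

We take Eq. (17) as the definition of the interaction for every grain. Let $V_\Lambda$ be the form obtained by keeping in $B$ and $B'$ only the terms with both energies below $\Lambda$.

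**Lemma 2.** *For every grain and every $\Lambda\ge2$,*

$$|V[\Phi]|+\Lambda^{1/4}\,\big|V[\Phi]-V_\Lambda[\Phi]\big|\le C(\kappa+|\eta|)^2\|\Phi\|_+^2. \tag{18}$$

*For every $E_C\ge0$ the form $h+E_CV$ defines a self-adjoint operator with compact resolvent. It satisfies $h+E_CV\ge\frac12h-C'$, where $C'$ depends only on $E_C$ and on upper bounds for $\kappa$ and $|\eta|$.*

*Proof.* By Eq. (14) and the exclusion principle, $h\ge\hat n^2/4\kappa-\hat n$. Hence $\|\hat n\Phi\|\le4\kappa\|\Phi\|_+$, which bounds $R$ and $\hat d$.

For $l\ge1$ every term of $B_l$ annihilates a quasiparticle of energy at least $2^l$. We group the terms according to this quasiparticle and use $\|\sum_jz_jp_j\|^2=\sum_j|z_j|^2$. The Cauchy–Schwarz inequality and Lemma 1 then give

$$\|B_l\Phi\|^2\le12\kappa(l+1)\,2^{-l}\,(\Phi,h\Phi).$$

The same grouping gives $\|B_0\|\le C\kappa$. These bounds hold for $B'$ as well, up to a constant factor. Indeed $\|\tau_{\pm\pm}\|\le1$, and Eq. (15) controls entire rows and entire columns of $b$. Finally $[B_{\le l},B_{\le l}^\dagger]\le12\kappa(l+1)$. Altogether

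$$\|B_l\Phi\|+\|B'_l\Phi\|\le C\kappa\,2^{-l/3}\|\Phi\|_+,\qquad \|B_{\le l}^\dagger\Phi\|\le C\kappa\sqrt{l+1}\,\|\Phi\|_+. \tag{19}$$

These estimates persist if terms are deleted from the kernels. Summing over $l$ proves Eq. (18).

The form $V_\Lambda$ consists of $\|R\Phi\|^2\ge0$ and of terms bounded by a constant times $\|\Phi\|\,\|\Phi\|_+$, because the truncated $B$ and $B'$ are bounded operators. Choosing $\Lambda$ large gives the lower bound. The form norm of $h+E_CV$ is therefore equivalent to $\|\cdot\|_+$, and the unit ball of this norm is compact by Eq. (14). ∎

From now on ${\cal E}_{m,j}$ denotes the eigenvalues of $h+E_CV$ in sector $m$. If $E_1>0$ they do not depend on the choice of the $\psi_j$. We also need the susceptibility

$$\chi=\frac12\sum_{j,k}|\tau_{jk}|^2\,\frac{f(E_j)-f(E_k)}{E_j-E_k}, \tag{20}$$

where the quotient means $f'(E_j)$ if $E_j=E_k$. For the finite grain of $H_0-\mu$ one has $\chi=dQ_f/d\mu$.

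**Lemma 3.** *One has $0\le\chi\le C\kappa$. If a sequence of grains converges to a grain with $E_1>0$, then $\chi$ and all ${\cal E}_{m,j}$ converge, for each $\eta$ and each $E_C\ge0$.*

*Proof.* A term of Eq. (20) vanishes unless one of its energies lies in $(-1,1)$ or the two have opposite signs. Terms of the first kind lie in at most $4\kappa$ rows and $4\kappa$ columns. Terms of the second kind with the larger of $|E_j|,|E_k|$ in $[2^l,2^{l+1})$ contribute at most $C\kappa(l+1)2^{-l}$, by Lemma 1. This gives the bound on $\chi$ and its convergence.

For the eigenvalues we may pass to a subsequence along which the rows of $\tau$ converge. If $\Phi$ is a finite combination of occupation-number states, then $V_\Lambda[\Phi]$ converges, provided $\Lambda$ is not an eigenvalue of the limiting $\cal H$. By Eq. (18), so does $V[\Phi]$. These $\Phi$ are a form core. The min-max principle thus shows that $\limsup{\cal E}_{m,j}$ does not exceed its value in the limiting grain.

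For the opposite inequality take the lowest $j+1$ eigenvectors in sector $m$. By Lemma 2 they are bounded in $\|\cdot\|_+$. By Eq. (14) they converge, along a further subsequence, to orthonormal vectors. Let $\Phi_n\to\Phi$ be a fixed linear combination of them.

The vectors $R\Phi_n$ are bounded, and testing against occupation-number states shows that they converge weakly to $R\Phi$. Since $\hat n\Phi_n$ is bounded, we also have $\hat n^{1/2}(\Phi_n-\Phi)\to0$. The truncated $B$ and $B'$ converge in norm. Hence every term of $V_\Lambda[\Phi_n]$ converges, except $\|R\Phi_n\|^2$. This term is lower semicontinuous, and so is $(\Phi_n,h\Phi_n)$. Letting $\Lambda\to\infty$ and applying min-max again completes the proof. ∎

We next identify the limit of the GUE. The *sine grain* has levels distributed as the sine process of density one. It has $w_k=(x/\pi)^{1/2}g_k$ with independent standard complex Gaussian vectors $g_k$, and

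$$K=x^{1/2}K_0\,x^{1/2},\qquad K_0(z)=\frac1\pi\lim_{\Lambda\to\infty}\sum_{|e_k|\le\Lambda}\frac{g_kg_k^\dagger}{e_k-z}. \tag{21}$$

**Lemma 4.** *The limit (21) exists in mean square and defines an infinite grain, with $K_0(iy)\to i$ in mean square as $y\to\infty$. If $\mu=o(M)$, the grain of $H_0-\mu$ converges in distribution to the sine grain. All moments of $\kappa$ are bounded uniformly in $M$ and $\mu$, and are finite for the sine grain.*

*Proof.* We use the following standard facts [9]. The GUE levels form a determinantal process which converges locally to the sine process. Their mean density $\rho_M(e)$ is uniformly bounded, obeys the semicircle law, and equals $(1-e^2/4\lambda^2)^{1/2}+O(1/M)$ for $|e|\le\lambda$. The eigenvectors are Haar distributed and independent of the levels, so any fixed number of the $g_k$ become independent Gaussians.

We label the levels so that $e_0<0\le e_1$. The number of levels in an interval is a sum of independent Bernoulli variables. Applied to the intervals $[-2^l,2^l]$, this shows that $\kappa$ has a uniformly exponential tail.

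It remains to bound the part $K^{>\Lambda}(i)$ of $K(i)$ that comes from $|e_k|>\Lambda$. Given the levels, its variance is at most $C\sum_{|e_k|>\Lambda}e_k^{-2}$. Its conditional mean is proportional to $\sum_{|e_k|>\Lambda}(e_k-i)^{-1}$. This sum has variance at most $C/\Lambda$, by the determinantal inequality ${\rm Var}\sum_k\varphi(e_k)\le{\mathbb E}\sum_k|\varphi(e_k)|^2$.

The mean of the same sum is $O(1/\Lambda)+o(1)$. Indeed, for $|e|\le\lambda/2$,

$$\rho_M(\mu+e)-\rho_M(\mu-e)=O(1/M)+O(|e\mu|/M^2),$$

and the contribution of $|e|>\lambda/2$ tends to zero by the symmetry of the semicircle. Thus

$$\limsup_{M\to\infty}{\mathbb E}\,\|K^{>\Lambda}(i)\|^2\le C/\Lambda. \tag{22}$$

The same estimates hold for the sine grain. There they also show that $K_0(iy)$ has mean $i$ and variance $O(1/y)$. ∎

By Skorokhod's representation theorem, applied along subsequences, Lemma 3 can be used for this convergence in distribution. Its hypothesis $E_1>0$ holds almost surely, as we shall see from Eqs. (26) and (28).

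*Proof of Theorem 1.* Fix any $\eta$, and let $Q_f(\mu)$ refer to the grain of $H_0-\mu$. We replace the gate charge by a Fermi level $\mu$, through the increasing bijection

$$\nu=\eta+Q_f(\mu)+\mu/2E_C,\qquad d\nu=(\chi+1/2E_C)\,d\mu. \tag{23}$$

Up to an additive constant, $\hat H$ at gate charge $\nu$ equals $h+E_CV$ for the grain of $H_0-\mu$.

We need the range of $\mu$. Let $\tilde f$ be the antiderivative of $f$ that equals $|E|$ for $|E|\ge1$. Then $Q_f(\mu)$ is the derivative of the convex function $\frac12{\rm Tr}\,\tilde f({\cal H}-\mu\tau)$, with $\cal H$ as in Eq. (4). This function differs from ${\rm Tr}|H_0-\mu|$ by $O(M)$, because the pairing term has trace norm $O(M)$.

For $\mu=O(L)$ the derivative of ${\rm Tr}|H_0-\mu|$ is $2\mu+o(L)$ in probability, since its variance is $O(M)=o(L^2)$. Comparing difference quotients over intervals whose length is a small multiple of $L$, we obtain $Q_f(\mu)=2\mu+o(L)$ in probability. Hence $\mu=\pm2E_CL/(1+4E_C)$ corresponds to $\nu=\pm L+o(L)$.

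The average over $\nu$ of a bounded continuous function of finitely many energy differences is therefore, up to $o(1)$, a uniform average over $\mu$ with the weight

$$W=\frac{1+2E_C\chi}{1+4E_C}. \tag{24}$$

Here we have used that $W\le C\kappa$ is uniformly integrable. By Lemmas 3 and 4 this average converges. The limit $P$ is the law of the energy differences of $h+E_CV$ for the sine grain, weighted by $W$. ∎

The offset $\eta$ was arbitrary, and it does not appear in Eq. (3). Consequently the weighted law of $D(\eta)$ is the same for all $\eta$.

*Proof of Theorem 2.* We condition on the levels of the sine grain, and first consider the isolated grain with these levels. There the charge is conserved. The lowest energy with $n$ added electrons is a convex function of $n$ plus $E_C(n+Q_0-\eta)^2$. This sum is strictly convex, so each $n$ is the unique minimizer on some interval of $\eta$. Thus there are offsets with $D(\eta_1)>0>D(\eta_2)$.

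For $\Lambda=2^l$ consider the event

$$\sum_{|e_k|\le\Lambda}|w_k|^2\le1/\Lambda,\qquad \|K^{>\Lambda}(i)\|\le\Lambda^{-1/4}.$$

Given the levels, the two conditions are independent, and the first has positive probability. By Eq. (22) for the sine grain, the failure probabilities of the second are summable over $l$, for almost all configurations of levels. So the event has positive conditional probability for large $\Lambda$.

Any sequence of grains chosen from these events converges to the isolated grain as $\Lambda\to\infty$. By Lemma 3, for large $\Lambda$ every grain in the event satisfies $D(\eta_1)>0>D(\eta_2)$.

The function $D(\eta)$ is locally Lipschitz. This follows from min-max and Lemma 2, because $dV[\Phi]/d\eta$ is locally bounded by a multiple of $\|\Phi\|_+^2$. Since $W>0$, there are constants $\eta_0,\ell\ge1$ and an event of weighted probability $p>0$ on which $D$ changes sign in $[-\eta_0,\eta_0]$ and has Lipschitz constant at most $\ell$ on $[-2\eta_0,2\eta_0]$.

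On this event, and for $E<1$, we have $|D(\eta)|<E$ on an interval of length $E/\ell$. Integrating over $\eta$, and using that the law of $D(\eta)$ does not depend on $\eta$, we get

$$4\eta_0\,P(|D|<E)\ge pE/\ell.$$

The same integration gives $P(D<0)>0$ and $P(D>0)>0$. ∎

For Theorem 3 we need to know how a level approaches zero energy. We set $\eta=0$ and use the scattering matrix $S=(1+iK)(1-iK)^{-1}$ of the sine grain, together with its ballistic counterpart $S_0$ formed from $K_0$. With $r=(1-x)/(1+x)$ and $\Gamma=1-r^2$, direct substitution gives, for real energies,

$$S_0=\Gamma^{-1/2}(S-r)\,\Xi^{-1},\qquad S^{-1}dS=\Xi^\dagger\,(S_0^{-1}dS_0)\,\Xi,\qquad \Xi(S)=\Gamma^{-1/2}(1-rS). \tag{25}$$

The time-delay matrices are $\Theta=-iS^{-1}S'=2(1+iK)^{-1}K'(1-iK)^{-1}$ and $\Theta_0=-iS_0^{-1}S_0'$.

We use two results of Brouwer, Frahm, and Beenakker [10] on the large-$M$ limit of the GUE. First, the law of the function $S_0(z)$ is invariant under left multiplication by a constant unitary matrix [11]. Second, $2\pi\Theta_0(0)^{-1}$ is a complex Wishart matrix $\cal W$, with density $\propto(\det{\cal W})^Ne^{-{\rm Tr}\,{\cal W}}$.

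By the first result, $S_0(0)$ is Haar distributed and independent of the function $T(z)=S_0(0)^{-1}S_0(z)$, which determines $\Theta_0$. By Eq. (25), $U=S(0)$ is then independent of $T$ and has the bounded density $|\det\Xi(U)|^{-2N}$.

We condition on $T$ and let $U$ vary over the unitary group. For every $U$ the function $K_0=i(1-S_0)(1+S_0)^{-1}$ is meromorphic, Hermitian on the real axis, and has positive imaginary part above it. It tends to $i$ along a sequence $iy\to i\infty$, because $T$ tends to zero along such a sequence by Lemma 4. Its Herglotz representation therefore defines an infinite grain. We choose the $w_k$ of a multiple level to be linearly independent.

The levels of this grain are the zeros of $\det(1+S_0)$, with multiplicity. The eigenphases of $S_0(E)$ are nondecreasing, so the number of levels in an interval differs by at most $N$ from the increase of $(2\pi)^{-1}\arg\det T$. Hence $\kappa_T=\sup_U\kappa$ has all moments. By Hurwitz's theorem and Cauchy's formula for the residues, convergence of $U$ implies convergence of the grains along subsequences.

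The trace of the last term in Eq. (12) is $-\partial_z\ln\det[\sigma_1-{\cal K}(z)]$. The order of this determinant at a real point is thus the multiplicity of that point for $\cal H$ minus its multiplicity for ${\cal H}_0$. We divide by $\det[1-iK(E)]\det[1+i\bar K(-E)]$, which has no real zeros and whose poles are the eigenvalues of ${\cal H}_0$. We recover the condition of Ref. [2]: the $E_j$ are the roots, with multiplicity, of

$$\det[1+\bar S(-E)S(E)]=0. \tag{26}$$

If $\pm E$ are not poles of $K$, then a null vector $\alpha$ of the matrix in Eq. (26) corresponds to the eigenvector $\gamma(E)(\phi_1,\phi_2)$, with $\phi_1=[1-iK(E)]^{-1}\alpha$ and $\phi_2=K(E)\phi_1$.

A level is thus at zero when $\bar UU$ has eigenvalue $-1$. Put $J=i\sigma_2$. Every unitary matrix can be written as

$$U=\bar\Omega\,O\,\Omega^\dagger,\qquad O={\rm diag}\big(Je^{-i\theta_1\sigma_2/2},\,Je^{-i\theta_2\sigma_2/2},\dots\big), \tag{27}$$

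with $\Omega$ unitary, $0\le\theta_j\le\pi$, and a final entry $1$ in $O$ if $N$ is odd. The blocks give eigenvalues $-e^{\pm i\theta_j}$ of $\bar UU$.

Under the Haar measure we may take $\Omega$ Haar distributed and independent of the angles. The density of the angles is given by the twisted Weyl formula [12]. It is the product of the Jacobians of ${\rm Ad}\,O-1$ on real antisymmetric matrices (transverse to the torus) and of ${\rm Ad}\,O+1$ on real symmetric matrices. This is proportional to $\prod_{j<k}(\cos\theta_j-\cos\theta_k)^2$, multiplied by $\prod_j\sin^2(\theta_j/2)$ for even $N$ and by $\prod_j\sin^2\theta_j$ for odd $N$. The angles therefore form a determinantal process with mean density

$$\frac2\pi\sum_{k=\frac{N-1}2,\frac{N-3}2,\ldots>0}\sin^2k\theta=\frac{N(N^2-1)}{12\pi}\,\theta^2+O(\theta^4). \tag{28}$$

The probability of an angle below $\epsilon$ is $O(\epsilon^3)$, and that of two such angles is $o(\epsilon^3)$.

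Multiplying the first two columns of $\Omega$ by a Haar element of $SU(2)$ replaces $\theta_1\sigma_2$ by ${\bf y}\cdot\boldsymbol\sigma$, where $\bf y$ has length $\theta_1$ and a uniform direction. Near a zero level we may thus write

$$U=\bar\Omega\,{\rm diag}\big(Je^{-i{\bf y}\cdot\boldsymbol\sigma/2},U'\big)\,\Omega^\dagger,\qquad {\bf y}=\epsilon\boldsymbol\xi. \tag{29}$$

For bounded $\boldsymbol\xi$ and $\epsilon\to0$, the Haar measure divided by $\epsilon^3$ tends to $N(N^2-1)\,d^3\xi/48\pi^2$ times a probability law for $(\Omega,U')$. In this law $\Omega$ is Haar distributed, and $U'\in U(N-2)$ is independent with density $\propto|\det(1+\bar U'U')|^2$. We write $U_0$ for the matrix (29) at ${\bf y}=0$, and $Z$ for the first two columns of $\Omega$. Almost surely $1+\bar U'U'$ and $1+U_0$ are invertible.

*Proof of Theorem 3.* Let $E_C=\epsilon\to0$. We first fix $T$, $\Omega$, $U'$, and $\boldsymbol\xi\ne0$. Define the positive $2\times2$ matrix

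$$\Theta_Z=Z^\dagger\Theta(0)Z=Y^\dagger\Theta_0(0)Y,\qquad Y=\Xi(U_0)Z,$$

where $\Theta$ is evaluated at $U=U_0$. Write its eigenvalues as $\frac12t(1\pm q)$, with $q\ge0$. Since $U_0Z=\bar ZJ$, we have

$$Z^\dagger U_0^\dagger\bar\Theta U_0Z=J^{\rm T}\bar\Theta_ZJ=t-\Theta_Z.$$

At $U_0$ the kernel of $\cal H$ is two-dimensional, with $\alpha=Z\zeta$ and $\zeta\in\mathbb C^2$. The electron part of the eigenvector has squared norm $\phi_1^\dagger K'\phi_1=\frac12\zeta^\dagger\Theta_Z\zeta$. The hole part has squared norm $\phi_2^\dagger\bar K'\phi_2=\frac12\zeta^\dagger(t-\Theta_Z)\zeta$. So $\zeta$ is an orthonormal coordinate up to a constant factor. The compression $\tau^0$ of $\tau$ to the kernel is $2\Theta_Z/t-1$, with eigenvalues $\pm q$.

Near $U_0$ we expand

$$\bar S(-E)S(E)=\bar UU\big[1+iE(\Theta+U^\dagger\bar\Theta U)+O(E^2)\big].$$

A unit null vector in Eq. (26) has a component $O(E)$ orthogonal to $Z$. Projection on $Z$ gives $({\bf y}\cdot\boldsymbol\sigma-Et)\zeta=O(E^2+|{\bf y}|^2)$. Hence ${\cal H}/\epsilon$, restricted to $\psi_{\pm1}$, converges to $\boldsymbol\xi\cdot\boldsymbol\sigma/t$. The next level $E_2$ stays away from zero.

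Let $\Pi$ project on the four many-body states without quasiparticles in the modes $|j|>1$, and put $\Phi''=(1-\Pi)\Phi$. Since $h\ge E_2$ on the range of $1-\Pi$, Eq. (18) implies

$$\epsilon\,\big|V[\Phi]-V[\Pi\Phi]\big|\le\tfrac12(\Phi'',h\Phi'')+O(\epsilon^2)\|\Pi\Phi\|^2.$$

By min-max, ${\cal E}_{0,0}$, ${\cal E}_{0,1}$, and ${\cal E}_{1,0}$ agree up to $O(\epsilon^2)$ with the corresponding eigenvalues of $\Pi(h+\epsilon V)\Pi$. With $a=(a_1,a_{-1})$, and with $\tau^0$ now the block of $\tau$ on these two modes, contraction of the other modes gives

$$\Pi V\Pi=(Q_0'+a^\dagger\tau^0a)^2+a^\dagger\Sigma a+{\rm const},\qquad \Sigma_{jk}=\sum_{|n|>1}{\rm sgn}(n)\,\tau_{jn}\tau_{nk}. \tag{30}$$

Here $Q_0'=Q_0-\tau_{-1,-1}$, which equals the sum defining $Q_0$ restricted to $|j|>1$, up to $O(E_1)$. To verify Eq. (30) for an infinite grain, truncate $\tau$ to finitely many modes, where $V$ is a square minus a constant, and then remove the truncation in Eq. (17).

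As $\epsilon\to0$, the quantities $Q_0'$, $\tau^0$, and $\Sigma$ converge, in the coordinate $\zeta$, to limits that do not depend on $\boldsymbol\xi$. Both matrices anticommute with $\cal C$, so they are traceless. Write the limit of $2Q_0'\tau^0+\Sigma$ as ${\bf v}\cdot\boldsymbol\sigma$. Traceless one-body terms vanish in the sector $m=1$, where both modes are filled. In the sector $m=0$ one mode is filled and $(a^\dagger\tau^0a)^2\to q^2$. We conclude that

$$D/\epsilon\to|\boldsymbol\xi/t+{\bf v}|-q^2,\qquad G/\epsilon\to2\,|\boldsymbol\xi/t+{\bf v}|. \tag{31}$$

To average Eq. (31) we need a dominating bound. If $\kappa_T^2\epsilon$ is small enough, Eq. (18) and min-max give $\min(D,G)\ge E_1/2-C\kappa_T^2\epsilon$. Each event in Eq. (7) then forces $E_1\le C\kappa_T^2\epsilon$, where $C$ may now depend on $s$. Put

$$\Theta_*=\sup_{E>0}\frac1E\int_{-E}^E{\rm Tr}\,\Theta_0(E')\,dE'.$$

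By Eq. (25), $\|S(\pm E)-U\|\le CE\Theta_*$ for $E>0$. By Eq. (26), the unitary matrix $\bar UU$ then has an eigenvalue within $CE_1\Theta_*$ of $-1$. So for fixed $T$ only bounded $\boldsymbol\xi$ contribute. Moreover, Eq. (28) and $W\le C\kappa_T$ give, for either event,

$$\epsilon^{-3}\,{\mathbb E}\big[W\,{\bf 1}_{\rm event}\,\big|\,T\big]\le C\kappa_T^7(1+\Theta_*)^3. \tag{32}$$

This bound holds trivially when $\kappa_T^2\epsilon$ is not small.

The Wishart law shows that ${\rm Tr}\,\Theta_0(0)$ has all moments of order below $N+1$. The process ${\rm Tr}\,\Theta_0(E)$ is stationary, so by the maximal ergodic inequality the same is true of $\Theta_*$. For $N\ge3$ the right-hand side of Eq. (32) is therefore integrable, by Hölder's inequality.

For fixed $T$ we have $W\to1$ uniformly. By Eq. (31), the event $D\le s\epsilon$ becomes a ball in $\boldsymbol\xi$ of volume $\frac{4\pi}3t^3(s+q^2)_+^3$. The event $G\le2s\epsilon$ becomes a ball of volume $\frac{4\pi}3t^3s_+^3$. The Hartree–Fock vector $\bf v$ only moves the centers, so it drops out. Restoring units by $\epsilon=E_C/2\delta$, we arrive at Eq. (7), with

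$$A\,\langle\varphi(q)\rangle=\frac{N(N^2-1)}{288\pi}\;{\mathbb E}\Big[\,|\det\Xi(U_0)|^{-2N}\,t^3\,\varphi(q)\Big] \tag{33}$$

for bounded $\varphi$. The expectation is over the independent matrices $\Omega$, $U'$, $\cal W$, and $\frac12t(1\pm q)$ are the eigenvalues of $2\pi Y^\dagger{\cal W}^{-1}Y$. The same argument with $V$ omitted and $W=1$ proves Eq. (1).

For a ballistic contact $\Xi=1$. Then $2\pi\Theta_Z^{-1}$ is a $2\times2$ Wishart matrix, whose eigenvalues have density $\propto(u_1-u_2)^2(u_1u_2)^Ne^{-u_1-u_2}$. In terms of $u=u_1+u_2$ and $q$, this density is $\propto u^{2N+3}e^{-u}q^2(1-q^2)^N$, and $t=8\pi/[u(1-q^2)]$. The weight $t^3$ produces the density in Eq. (9), and

$${\mathbb E}\,t^3=\frac{32\pi^3(2N-1)}{(N+1)N(N-1)(N-2)}$$

gives the stated value of $A$. Equation (8) holds in this case, because $\langle1-q^2\rangle=(2N-4)/(2N-1)$.

It remains to show that $A\langle1-q^2\rangle$ does not depend on $x$. Put ${\cal Y}=Y^\dagger Y$. We have $t^3(1-q^2)=4\det\Theta_Z\,{\rm Tr}\,\Theta_Z$. By the unitary invariance of $\cal W$, the average of this quantity over $\cal W$ is $\det{\cal Y}\,{\rm Tr}\,{\cal Y}$ times a constant that depends only on $N$. So it suffices to show that

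$$I(x)={\mathbb E}\big[\,|\det\Xi(U_0)|^{-2N}\det{\cal Y}\;{\rm Tr}\,{\cal Y}\,\big] \tag{34}$$

is independent of $x$. We do this by expressing it through a cohomology class.

Let $\cal G$ be the unitary matrix obtained from $\bar UU$ by replacing each eigenvalue $-e^{-i\theta}$, $|\theta|\le\pi$, by $-e^{-i\pi f(\theta/\epsilon)}$. Through Eq. (25) it is a smooth function of $S_0(0)$, which we abbreviate to $S_0$. Consider the closed three-forms

$$\omega={\rm Tr}\,({\cal G}^{-1}d{\cal G})^3,\qquad \omega_0={\rm Tr}\,(S_0^{-1}dS_0)^3.$$

A change of $x$ is a homotopy of $\cal G$, so it changes $\omega$ by an exact form. The form $\omega_0$ is bi-invariant, hence harmonic and orthogonal to exact forms. The Haar average of the pointwise inner product $(\omega,\omega_0)$ is therefore independent of $x$.

Now let $\epsilon\to0$. The form $\omega$ is $O(\epsilon^{-3})$ and vanishes unless some $\theta_j\le\epsilon$, so the limiting measure found below Eq. (29) applies. Near $U_0$ we extend $Z$ to a smooth orthonormal frame for the two eigenvalues of $\bar UU$ close to $-1$. In this frame $\bar UU=-e^{-i{\bf y}\cdot\boldsymbol\sigma}$, which defines a smooth function $\bf y$. Derivatives of the frame are $O(1)$, so

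$$\omega=\epsilon^{-3}F(|{\bf y}|/\epsilon)\,dy_1\wedge dy_2\wedge dy_3+O(\epsilon^{-2}).$$

The function $F$ depends only on $f$. Its integral over $\boldsymbol\xi$ is nonzero, because $\boldsymbol\xi\mapsto-e^{-i\pi f(\boldsymbol\xi\cdot\boldsymbol\sigma)}$ covers $SU(2)$ once.

At $U_0$, a variation $dS_0=iS_0\,dH$ gives $dU=iU\,\Xi^\dagger dH\,\Xi$ by Eq. (25). Projecting $d(\bar UU)$ on $Z$, we find $dy_n=-{\rm Tr}(Y\sigma_nY^\dagger dH)$. Hence $(dy_1\wedge dy_2\wedge dy_3,\omega_0)$ is a fixed nonzero multiple of

$${\rm Tr}\big({\cal Y}\sigma_3\,[{\cal Y}\sigma_1,{\cal Y}\sigma_2]\big)=2i\,\det{\cal Y}\;{\rm Tr}\,{\cal Y}.$$

The average of $(\omega,\omega_0)$ thus tends to a nonzero multiple of $I(x)$, with a factor independent of $x$. So $I(x)$ is constant, which proves Eq. (8). ∎

In summary, for a GUE grain with a fixed point contact and a gate-averaged charging energy, the many-body spectrum has a limit at infinite band width, and in this limit any $E_C>0$ closes the Altland–Zirnbauer gap. For $N\ge3$ and weak interaction the gap fills in on the scale $E_Cq^2$, where the sum rule (8) determines $\langle q^2\rangle$ from the non-interacting level statistics. We have not proved an upper bound matching Eq. (6), and we have left out the exchange interaction. The asymptotics (7) is taken at a fixed contact. It would be interesting to extend it to $E_C\gtrsim\delta$ at large $g_{\rm A}$, where we expect screening to replace $E_C$ by an energy of order $\delta$.

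---

[1] A. Altland and M. R. Zirnbauer, Phys. Rev. Lett. **76**, 3420 (1996); Phys. Rev. B **55**, 1142 (1997).

[2] K. M. Frahm, P. W. Brouwer, J. A. Melsen, and C. W. J. Beenakker, Phys. Rev. Lett. **76**, 2981 (1996).

[3] P. M. Ostrovsky, M. A. Skvortsov, and M. V. Feigel'man, Phys. Rev. Lett. **92**, 176805 (2004); P. M. Ostrovsky, Ya. V. Fominov, and M. V. Feigel'man, Phys. Rev. B **74**, 104505 (2006).

[4] A. V. Rozhkov and D. P. Arovas, Phys. Rev. B **62**, 6687 (2000); T. Meng, S. Florens, and P. Simon, Phys. Rev. B **79**, 224521 (2009). The four-state problem (30) has the form of the single-level model used in these papers.

[5] I. L. Aleiner, P. W. Brouwer, and L. I. Glazman, Phys. Rep. **358**, 309 (2002).

[6] I. A. Sadovskyy, G. B. Lesovik, and G. Blatter, Phys. Rev. B **75**, 195334 (2007).

[7] A. Posilicano, J. Funct. Anal. **183**, 109 (2001).

[8] B. Beckermann and A. Townsend, SIAM J. Matrix Anal. Appl. **38**, 1227 (2017). The passage from Lemma 1 to Lemma 2 follows the pattern of the number-operator estimates of Glimm and Jaffe in constructive field theory.

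[9] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010); F. Götze and A. Tikhomirov, Cent. Eur. J. Math. **3**, 666 (2005). Scalar limits of the type (21) were studied by M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

[10] P. W. Brouwer, K. M. Frahm, and C. W. J. Beenakker, Waves Random Media **9**, 91 (1999), Eqs. (3.8) and (4.18). The time-delay matrix was used to describe a pair of Andreev levels, in a different problem, by B. Béri, J. H. Bardarson, and C. W. J. Beenakker, Phys. Rev. B **77**, 045311 (2008).

[11] The argument of Ref. [10] applies directly to the sine grain. Let $u$ be Haar distributed in $U(M)$, with upper left block $u_{11}$ of size $N$, and put $\zeta=e^{2\pi iz/M}$. The law of $-\zeta u_{11}-\zeta^2u_{12}(1-\zeta u_{22})^{-1}u_{21}$ is invariant under left multiplication by $U(N)$. The corresponding $K_0$ is $M^{-1}\sum_kg_kg_k^\dagger\cot[\pi(e_k-z)/M]$, where $e^{-2\pi ie_k/M}$ are the eigenvalues of $u$. It converges to Eq. (21) by the proof of Lemma 4.

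[12] R. Wendt, J. Funct. Anal. **180**, 31 (2001). The normal form (27) is that of E. P. Wigner, J. Math. Phys. **1**, 409 (1960).
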